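# The Price of Privacy in Federated Multi-Armed Bandits: Finding the Best Arm Is as Hard as Estimating Every Arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private federated bandit algorithms usually release a noisy estimate for every active arm, although the agents only need to find one good arm. We determine when this is unavoidable. We consider $M$ agents with heterogeneous rewards, $K$ arms, an arbitrary network, and $(\epsilon,\delta)$-differential privacy against an arbitrary family of coalitions. Deleting a coalition splits the network into *cells*. Suppose that two cells are disjoint and the horizon $T$ is not too short. We prove that, up to logarithmic factors and an additive delay, the minimax regret is
$$\sqrt{KMT}+\frac{1}{\epsilon}\sqrt{\vartheta K\min\{K,\,1+\log(\epsilon/\delta)\}},$$
where $\vartheta$ is the Lovász number of the intersection graph of the cells. The lower bound holds for fully interactive protocols, even if actions are never revealed and the only task is to name a good arm. If all cells intersect, the privacy cost of naming a good arm falls to $O(\log K/\epsilon)$. A single link can therefore change the dependence on $K$ exponentially.

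## I. Introduction

In a federated multi-armed bandit (MAB) problem, several agents serve their own users and look for the action that is best for the whole population. Hospitals comparing treatments are a typical example. No agent can find this action alone, and what it tells the others must not expose its users.

Li and Song [1] studied this problem in master-worker, decentralized and hybrid structures. Their agents add Laplace noise to the mean of every active arm. At an overall privacy level $\epsilon$, this adds $\widetilde O(K\sqrt M/\epsilon)$ to the regret in all three structures, for homogeneous and for heterogeneous rewards. They prove no lower bound.

There are reasons to doubt both factors in this term. Agents joined by private links can share the work of adding noise, which could remove $\sqrt M$. A trusted curator can privately select the best of $K$ options at a cost of only $\log K$, which could remove $K$. Moreover, only messages are protected in [1]. An agent may act on its raw data, so lower bounds for learners that publish their actions do not apply.

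This paper asks: *what is the smallest price of privacy that any federated bandit protocol can achieve on a given network?*

Our main result is a lower bound for networks with two disjoint cells (Theorem 2). On these networks, naming one good arm costs as much as estimating all $K$ means. Under pure privacy the cost is $\Omega(K\sqrt\vartheta/\epsilon)$, however much the agents communicate. When all messages are observed, $\vartheta=M$. The privacy term of [1] is therefore optimal for heterogeneous rewards, up to logarithms.

We match the lower bound with an elimination algorithm (Theorem 1). Private links improve the term of [1] by a factor $\sqrt{M/\vartheta}$. Approximate privacy improves it by a further factor of up to $\sqrt K$, because agents can keep secret which arm they tried on which user.

Finally, we show that disjoint cells are exactly what makes identification expensive. On every other network, the privacy cost of naming a good arm is $O(\log K/\epsilon)$ (Theorem 3).

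## II. Related Work

Private federated bandit algorithms appear in [1], [2], [4], [5]. The heterogeneous model is that of [3], [4]. Lower bounds are known for federated linear bandits under user-level privacy [6], which protects a different unit of data. A single learner that publishes its actions pays $\Omega(K/\epsilon)$ [7], [8]. This term persists under approximate privacy, while joint privacy behaves differently [9]. None of these lower bounds depends on a network.

Privacy against coalitions was formalized in [10]. Later work uses limited views [11] and cancelling masks [12], [13] to reduce noise. For a single sum on a trust graph, Ghazi et al. [14] bound the squared error between a packing number and a fractional domination number.

Bounds for sums do not determine the cost of selection, as the exponential mechanism shows [15]. Selection has been studied in the local model [16], for non-interactive multi-server protocols [17], and for federated aggregation interfaces [18]. McGregor et al. [19] connected two-party privacy to information cost.

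Our lower bound hides one coordinate among many decoys, as in [20], [21]. The cut-and-paste arguments of those papers need a partition of the parties, and our cells overlap. We use instead a Gaussian prior that is Markov on the intersection graph, together with a variance computation on a tail event.

We also borrow several tools. The interpolation between pure and approximate privacy has the form found for marginals in [22]. Amplification by a secret random choice follows the idea of random check-ins [23]. Theorem 3 uses the secure computation of Hirt and Maurer [24], [25].

## III. System Model and Problem Formulation

### A. Federated Multi-Armed Bandit Framework

There are $M\ge2$ agents, $K\ge2$ arms and $T\ge K$ time slots. Agent $i$ has a $T\times K$ table with entries in $[0,1]$. Row $t$ holds the potential rewards of its $t$-th user. In slot $t$ the agent pulls an arm $a_i(t)$ and sees only that entry of row $t$.

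All rows are independent, and agent $i$'s entries in column $k$ have mean $\mu_{i,k}$. The global mean of arm $k$ is $\mu_k=\frac1M\sum_i\mu_{i,k}$, and $\mu^*=\max_k\mu_k$. We measure the *regret* and the *identification cost*,
$$R(T)=\mathbb E\sum_{i,t}\big(\mu^*-\mu_{a_i(t)}\big),\qquad J(T)=MT\cdot\mathbb E\big[\mu^*-\mu_{\hat k}\big].$$
Here $\hat k$ is an arm named after slot $T$ by some node, which may be chosen at random in advance. Naming the arm of a uniformly random pull gives $J(T)=R(T)$. Lower bounds on $J$ therefore apply to $R$.

### B. Communication Structures and Cost

The network is a connected graph $G=(V,E)$ with diameter $d_G$. Its nodes are the agents and possibly some servers, which hold no data. Nodes have independent private randomness and follow the protocol. A message is seen only by the two ends of its link.

As in [1], the communication cost is the number of link uses. In Theorem 1 a message takes one slot per link. The lower bound allows unlimited instantaneous communication.

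### C. Differential Privacy Guarantee

Fix a family $\mathcal S$ of nonempty *coalitions* $S\subset V$. The *view* of $S$ consists of its tables, its randomness, and all messages that it sends or receives, with their times.

**Definition 1.** A protocol is *$(\epsilon,\delta)$-private* if the following holds for every $S\in\mathcal S$ and every agent $i\notin S$. For any two collections of tables $D,D'$ that differ in one row of agent $i$, and every event $O$,
$$\Pr\nolimits_D\{\text{view of }S\in O\}\le e^\epsilon\Pr\nolimits_{D'}\{\text{view of }S\in O\}+\delta.$$

Taking $\mathcal S=\{V\setminus\{i\}\}_i$ requires everything an agent sends to be private. This is the setting of [1], with the guarantee stated for whole transcripts.

**Definition 2.** A *cell* is a connected component of $G-S$, for some $S\in\mathcal S$, that contains an agent. We assume that at least one cell exists. The Lovász number [26] of the intersection graph of the cells is
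$$\vartheta=\max\Big\{\sum_{X,X'}B_{XX'}:\ B\succeq0,\ \operatorname{tr}B=1,\ B_{XX'}=0\text{ for distinct intersecting cells }X,X'\Big\}.$$
The network is *separated* if two cells are disjoint.

The number $\vartheta$ is at least the size of any family of disjoint cells. It is at most the size of any set of nodes meeting all cells. Thus $2\le\vartheta\le M$ on separated networks, and $\vartheta=1$ on all others.

Throughout, $0<\epsilon\le1$ and $0\le\delta\le\epsilon$. We write
$$\ell=\log(MKT),\qquad h=\min\{K,\,1+\log(\epsilon/\delta)\},\qquad\Gamma=\sqrt{Kh}.$$
In particular, $\Gamma=K$ when $\delta=0$. All unspecified constants are universal.

**Our goal is to determine the smallest worst-case $R(T)$ and $J(T)$ among private protocols.**

## IV. Federated Multi-Armed Bandits on Arbitrary Networks

### A. Algorithm Description

The Network Differentially Private MAB algorithm (NDP-MAB) keeps the epoch-wise elimination of [1]. It changes how noise is generated and how arms are explored.

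*1) Set-up.* Before seeing any data, the nodes generate correlated noise shares $(N_u)_{u\in V}$ on the circle $\mathbb T=\mathbb R/e^{3\ell}\mathbb Z$. They generate one independent copy for each arm and epoch. Lemma 1 in Appendix B gives the construction.

*2) Local exploration.* In each slot, each agent draws an active arm uniformly at random and keeps the choice secret.

*3) Aggregation and elimination.* Masked totals are added along a breadth-first tree. The root removes inferior arms and broadcasts the result.

**Algorithm 1 (NDP-MAB).** Start with $I_1=[K]$. For $r=1,2,\dots$, until slot $T$:

1. Set $n_r=2^rd_G$ and
$$\epsilon_r=\max\Big\{\epsilon,\ \min\big\{1,\tfrac{\epsilon}{7}\sqrt{|I_r|/h}\big\}\Big\},\qquad\sigma_r=\frac{7\sqrt\ell}{\epsilon_r},$$
$$C(r)=\sqrt{\frac{6\ell|I_r|}{Mn_r}}+\frac{30\sqrt\vartheta\,\ell\,|I_r|}{\epsilon_rMn_r}.$$
2. Each agent $u$ explores $I_r$ for $n_r$ slots. Let $x_{u,k}$ be its total reward from arm $k$. Servers set $x_{u,k}=0$.
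3. For each $k\in I_r$, node $u$ submits $x_{u,k}/\sigma_r+N_u$, using a fresh copy of the noise. The root obtains the sum in $\mathbb T$ and takes its representative $z_k$ of least absolute value.
4. The root sets $\hat\mu_k=|I_r|\sigma_rz_k/(Mn_r)$ and broadcasts
$$I_{r+1}=\{k\in I_r:\hat\mu_k\ge\max\nolimits_j\hat\mu_j-2C(r)\}.$$

Steps 3 and 4 take $2d_G$ slots. During them, agents keep pulling arms of $I_r$ and discard the rewards.

**Theorem 1 (Performance of NDP-MAB).** *For every network and coalition family, NDP-MAB*

- *is $(\epsilon,\delta)$-private;*
- *uses $O(|V|\log T)$ links after the set-up;*
- *has regret*
$$R(T)=O\Big(\sqrt{KMT\ell}+\ell^2\sqrt\vartheta\,\big(K+\Gamma/\epsilon\big)+Md_G\Big).$$

*A single epoch of length $T$, followed by naming the arm with the largest estimate, gives the same bound on $J(T)$ without the term $Md_G$.*

**Remark 1.** The term $K\sqrt\vartheta$ is at most $\sqrt{KMT}$. The general set-up uses rejection sampling and is not efficient. If $\tau$ nodes meet all cells, they can instead add independent Laplace noise, with masks on the links. The set-up then takes one round, and the theorem holds with $\tau$ in place of $\vartheta$. This loses nothing in the first five rows of Table I.

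*Proof outline.* Each cell holds one noise variable. These variables are approximately Gaussian, each has conditional variance one given the others, and their sum has variance $O(\vartheta)$. A user affects only one of $|I_r|$ totals, chosen secretly. This permits the larger parameter $\epsilon_r$. The regret then follows from the usual elimination argument. The full proof is in Appendix B.

## V. Lower Bound for Separated Networks

### A. Main Result

Call an integer $g\ge1$ a *group size* if every cell $X$ contains a set $U_X$ of $g$ agents, and any two of these sets are equal or disjoint. The value $g=1$ is always allowed. A larger value only relaxes the condition on the horizon.

**Theorem 2 (Lower bound).** *Consider a separated network with group size $g$. For every $(\epsilon,\delta)$-private protocol there is an instance with Bernoulli rewards on which*
$$J(T)\ge c\,\sqrt\vartheta\,\min\Big\{\frac\Gamma\epsilon,\ \frac{gT}{\sqrt\ell}\Big\},$$
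*where $c>0$ is a universal constant. The same holds for $R(T)$.*

**Remark 2.** The protocol may use any number of rounds and may choose arms from raw data. Neither the pulls nor $\hat k$ need be private.

*Proof outline.* We draw the local offsets of one special arm from a Gaussian law adapted to the cells. Let $Z$ be their standardized sum and let $p=\Pr\{Z>3\}$. One reference arm sits at level $3$. The remaining arms are decoys, drawn from the same law conditioned on $Z\le3$.

A good protocol detects the event $Z>3$. This explains a fraction at least $9p$ of the variance of $Z$.

When $Z\le3$, the special arm is exchangeable with the decoys. Privacy then forces the transcript to say almost nothing about it. When $Z>3$, we allow its offsets to leak completely. Since $\vartheta\ge2$, this explains at most $7p$ of the conditional variance of any single offset.

Finally, an orthogonality argument shows that no protocol explains a larger fraction of the sum than of the most exposed offset. This is a contradiction. The full proof is in Appendix C.

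### B. Performance Analysis

A single learner with $MT$ pulls can simulate any protocol on homogeneous instances. Hence both costs are $\Omega(\sqrt{KMT})$ in the worst case, even without privacy [27], [28]. Combining this with Theorems 1 and 2 gives the following.

**Corollary 1.** *On a separated network with $g\epsilon T\ge\Gamma$, the minimax identification cost is*
$$\widetilde\Theta\Big(\sqrt{KMT}+\frac{\sqrt{\vartheta K\min\{K,\,1+\log(\epsilon/\delta)\}}}{\epsilon}\Big),$$
*where $\widetilde\Theta$ hides only powers of $\log(MKT)$. The minimax regret is the same, up to an additive $O(Md_G)$.*

*1) Privacy-regret trade-off.* The network enters the privacy term only through $\sqrt\vartheta$. The dependence on the number of arms moves from $K$ to $\sqrt K$ as $\delta$ grows from $\epsilon e^{-K}$ to $\epsilon$.

*2) Communication-regret trade-off.* After the set-up, $O(\log T)$ passes over a spanning tree attain the bound. Further communication can improve only the logarithmic factors and the delay term.

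## VI. Networks Without Disjoint Cells

### A. Algorithm Description

When all cells intersect, the nodes can select an arm without releasing any estimate. Each agent pulls secret uniformly random arms for $T$ slots. The nodes then evaluate the exponential mechanism on secret-shared totals and open only its output.

**Theorem 3 (Performance of secure selection).** *On every network that is not separated, there is an $(\epsilon,0)$-private protocol in which all nodes learn $\hat k$ and*
$$J(T)=O\Big(\sqrt{KMT\log K}+\frac{\log K}{\epsilon}\Big).$$

*Proof outline.* Each cell holds one share of every secret. Any two cells have a common node, which can multiply their shares. A user influences a given arm with probability $1/K$, so the exponential mechanism can run with a parameter of order $\min\{1,K\epsilon\}$. The full proof is in Appendix D.

### B. Discussion

Table I compares several structures under the horizon condition of Corollary 1. A hybrid network has $Q\ge2$ components. Each has at least three agents and is joined to the server by one sink agent.

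**Table I. Privacy term of $J(T)$ for $\delta=0$, up to logarithms**

| Network | Coalitions | $\vartheta$ | Privacy term |
|---|---|---|---|
| Master-worker | the server | $M$ | $K\sqrt M/\epsilon$ |
| Hybrid, stars centered at the sinks | single nodes | $M-Q$ | $K\sqrt{M-Q}/\epsilon$ |
| Hybrid, 2-connected components | single nodes | $Q$ | $K\sqrt Q/\epsilon$ |
| Path | single nodes | $2$ | $K/\epsilon$ |
| Ring | pairs | $M$ | $K\sqrt M/\epsilon$ |
| Ring | single nodes | $1$ | at most $\log K/\epsilon$ |

In each of the first five rows there are $\vartheta$ disjoint cells, and also $\vartheta$ nodes that meet all cells. These nodes are, in order: all agents, all leaves, one non-sink agent per component, the two endpoints, and all agents.

Star components are recommended in [1] for their low delay and link count. Against single curious nodes, they pay nearly the full master-worker price of privacy. Joining the agents of each component in a cycle replaces $M-Q$ by $Q$. Closing a path into a ring takes one link and replaces $K$ by $\log K$.

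## VII. Conclusion

We determined the price of privacy for federated bandits with heterogeneous rewards on every separated network, up to logarithmic factors. On such networks, no interactive protocol finds a good arm substantially more cheaply than by estimating all arms. On all other networks, the privacy cost of identification is logarithmic in $K$.

Our lower bound uses heterogeneous instances, and we do not claim that it is tight when $g\epsilon T<\Gamma$. We also leave open the minimax regret on networks that are not separated, and whether the general set-up can be made efficient.

## References

[1] T. Li and L. Song, "Privacy-preserving communication-efficient federated multi-armed bandits," arXiv:2111.01570, 2021.

[2] T. Li, L. Song, and C. Fragouli, "Federated recommendation system via differential privacy," ISIT, 2020.

[3] C. Shi and C. Shen, "Federated multi-armed bandits," AAAI, 2021.

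[4] Z. Zhu, J. Zhu, J. Liu, and Y. Liu, "Federated bandit: A gossiping approach," Proc. ACM Meas. Anal. Comput. Syst., 2021.

[5] A. Dubey and A. Pentland, "Differentially-private federated linear bandits," NeurIPS, 2020.

[6] R. Huang et al., "Federated linear contextual bandits with user-level differential privacy," ICML, 2023.

[7] R. Shariff and O. Sheffet, "Differentially private contextual linear bandits," NeurIPS, 2018.

[8] A. Azize and D. Basu, "When privacy meets partial information: A refined analysis of differentially private bandits," NeurIPS, 2022.

[9] "The price of joint differential privacy in bandits," arXiv:2612.44592.

[10] A. Beimel, K. Nissim, and E. Omri, "Distributed private data analysis: Simultaneously solving how and what," CRYPTO, 2008.

[11] E. Cyffers and A. Bellet, "Privacy amplification by decentralization," AISTATS, 2022.

[12] C. Sabater, A. Bellet, and J. Ramon, "An accurate, scalable and verifiable protocol for federated differentially private averaging," arXiv:2006.07218.

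[13] Y. Allouah et al., "The privacy power of correlated noise in decentralized learning," ICML, 2024.

[14] B. Ghazi, R. Kumar, P. Manurangsi, and S. Wang, "Differential privacy on trust graphs," ITCS, 2025.

[15] F. McSherry and K. Talwar, "Mechanism design via differential privacy," FOCS, 2007.

[16] J. Ullman, "Tight lower bounds for locally differentially private selection," arXiv:1802.02638.

[17] A. Cheu and C. Yan, "Necessary conditions in multi-server differential privacy," ITCS, 2023.

[18] H. Asi et al., "Complexity of differentially private selection via federated APIs," arXiv:2610.38789.

[19] A. McGregor et al., "The limits of two-party differential privacy," FOCS, 2010.

[20] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," J. Comput. Syst. Sci., 2004.

[21] M. Braverman et al., "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," STOC, 2016.

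[22] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," J. Privacy and Confidentiality, 2016.

[23] B. Balle et al., "Privacy amplification via random check-ins," NeurIPS, 2020.

[24] M. Hirt and U. Maurer, "Player simulation and general adversary structures in perfect multiparty computation," J. Cryptology, 2000.

[25] U. Maurer, "Secure multi-party computation made simple," Discrete Appl. Math., 2006.

[26] L. Lovász, "On the Shannon capacity of a graph," IEEE Trans. Inf. Theory, 1979.

[27] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, "The nonstochastic multiarmed bandit problem," SIAM J. Comput., 2002.

[28] S. Bubeck, R. Munos, and G. Stoltz, "Pure exploration in finitely-armed and continuous-armed bandits," Theor. Comput. Sci., 2011.

[29] S. Montgomery-Smith, "The distribution of Rademacher sums," Proc. Amer. Math. Soc., 1990.

## Appendix

### A. Useful Facts

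Call a symmetric matrix indexed by cells *admissible* if its diagonal entries are $1$ and its entries at disjoint pairs are $0$.

**Fact 1.** *There is an admissible matrix $A_0\succeq\mathbf 1\mathbf 1^\top/\vartheta$.*

By [26, Theorem 3], some symmetric $W$ has largest eigenvalue $\vartheta$ and equals $1$ on the diagonal and at disjoint pairs. Take $A_0=I+(\mathbf 1\mathbf 1^\top-W)/\vartheta$.

We will also use that $A\succ0$ and $A\succeq\alpha vv^\top$, with $\alpha>0$, imply $v^\top A^{-1}v\le1/\alpha$.

**Fact 2.** *Let $F$ and $(\rho_X)$ be square-integrable random variables. Suppose that $\mathbb E\rho_X\rho_{X'}=0$ for disjoint cells, and that $\mathbb EF\rho_X=\mathbb E\rho_X^2\ge w>0$ for all $X$. Then $\mathbb EF^2\ge\vartheta w$.*

*Proof.* Let the vectors $\beta_X$ have as Gram matrix an optimal $B$ from Definition 2. Put $u_X=\rho_X/\mathbb E\rho_X^2$. By Cauchy–Schwarz,
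$$\vartheta=\Big\|\sum_X\beta_X\Big\|^2=\Big\|\mathbb E\Big[F\sum_Xu_X\beta_X\Big]\Big\|^2\le\mathbb EF^2\sum_{X,X'}B_{XX'}\mathbb Eu_Xu_{X'}.$$
Every off-diagonal term vanishes, and the diagonal terms sum to at most $1/w$. ∎

Let $\Pi_X$ denote the transcript of all links with exactly one end in $X$.

**Fact 3 (Rectangle property; see [20]).** *If the initial states of $X$ and $V\setminus X$, including their randomness, are independent, then they are conditionally independent given $\Pi_X$.*

This follows by induction, since each message is a function of one side's state and the earlier transcript.

### B. Proof of Theorem 1

**Lemma 1.** *There is a data-independent protocol that gives each node $u$ a share $N_u\in\mathbb T$ with two properties.*

*(a) With probability at least $1-e^{-2\ell}$, the sum $\sum_uN_u$ has a representative of absolute value at most $4\sqrt{\vartheta\ell}$.*

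*(b) Let $X$ be a cell and $i\in X$ an agent. Given the view of $V\setminus X$ and all $N_u$ with $u\ne i$, the share $N_i$ has a density whose logarithm is $7\sqrt\ell$-Lipschitz.*

*Proof.* Let $A=(A_0+I)/2$, so that $\mathbf 1^\top A^{-1}\mathbf 1\le2\vartheta$. Let $L$ be large. The nodes repeat the following trial until all its tests pass.

- A leader of each cell $X$ draws $\xi_X$ from the standard normal law conditioned on $[-2L,2L]$. It sends $\xi_X$ to all of $X$ along links inside $X$.
- For each pair of distinct intersecting cells, a common node announces "pass" with probability $\exp(-A_{XX'}\xi_X\xi_{X'}-4L^2)$.

The accepted vector has density proportional to $e^{-\xi^\top A\xi/2}$ on the cube. Each share $N_u$ is the sum of $u$'s contributions of three kinds.

- The leader of $X$ contributes $\xi_X$ with probability $\chi(\xi_X)=(1-|\xi_X|/L)_+$. Otherwise it contributes a uniform element of $\mathbb T$.
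- Each agent contributes a uniform element with probability $\gamma=e^{-3\ell}$.
- The two ends of each link share a uniform mask. One adds it and the other subtracts it.

**Step 1: accuracy.** The masks cancel. As $L\to\infty$, the law of $\xi$ converges in total variation to $\mathcal N(0,A^{-1})$, and the probability that some leader contributes a uniform element tends to zero. The failure probability in (a) is therefore at most $M\gamma+2e^{-4\ell}+o(1)$. This is below $e^{-2\ell}$ for large $L$.

**Step 2: the conditional density.** Since $X$ is connected, its internal masks make $(N_u)_{u\in X}$ uniform subject to its sum. It suffices to prove the claim for this sum, given the view of $V\setminus X$.

The claimed property is preserved by shifts and mixtures. We may therefore also condition on all $\xi_{X'}$ with $X'\ne X$, and on every contribution other than the first kind for $X$ and the second kind for $i$.

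All tests involving $X$ are run inside $X$. Hence the conditional density of $\xi_X$ is $\psi(y)\propto e^{-(y-a)^2/2}$ on $[-2L,2L]$, for some $a\in\mathbb R$. Up to a shift, the sum has density
$$f(z)=(1-\gamma)\sum_{y\equiv z}\psi(y)\chi(y)+\gamma'e^{-3\ell},\qquad\gamma'\ge\gamma.$$
In particular, $f\ge e^{-6\ell}$.

**Step 3: the Lipschitz bound.** Put $\Lambda=6\sqrt\ell$ and take $L\ge\Lambda+1$. Let $|y|\le L$ and $d=|y-a|$.

If $d\le L$, the normalizing integral of $\psi$ is at least $1$, so $\psi(y)\le e^{-d^2/2}$. If $d>L$, we bound that integral below using the points at distance between $L-1$ and $L$ from $y$ toward $a$. This gives $\psi(y)\le e^{-(L-1)d/2}$. Thus $\psi(y)\le1$ always, and $\psi(y)\le e^{-\Lambda d/2}$ when $d>\Lambda$.

The function $\psi\chi$ is Lipschitz and vanishes outside $[-L,L]$. Almost everywhere, $|(\psi\chi)'|\le d\,\psi\chi+\psi/L$. The points $y\equiv z$ are at least $1$ apart. Summing separately over $d\le\Lambda$ and $d>\Lambda$ gives
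$$|f'|\le\Lambda f+\frac{2\Lambda+1}{L}+e^{-\Lambda^2/4}.$$
For large $L$, the right side is at most $(\Lambda+1)f\le7\sqrt\ell\,f$. ∎

**Privacy.** Fix a coalition $S$ and an agent $i\notin S$. Let $X$ be the component of $G-S$ containing $i$. Change row $t$ of agent $i$ from $y$ to $y'$. The schedule is deterministic, so this row is used in at most one epoch $r$.

Condition on the following data-independent variables:

- the view of $V\setminus X$ in the set-up;
- all shares except those of $i$ in epoch $r$;
- all coins used to choose arms, except that of $i$ in slot $t$.

This fixes $I_r$. The rest of the view of $S$ is then a function of the $m=|I_r|$ values that $i$ submits in epoch $r$. The function is the same for $y$ and $y'$.

Let $Q$ be the law of these values when row $t$ is omitted. It is a product law. Including the row shifts one uniformly random coordinate by at most $1/\sigma_r$. By Lemma 1(b), the density with respect to $Q$ is
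$$L_y=\frac1m\sum_{k\in I_r}L_{y,k},\qquad L_{y,k}\in[e^{-\epsilon_r},e^{\epsilon_r}].$$
Each $L_{y,k}$ depends only on coordinate $k$ and has mean $1$ under $Q$. Also $L_{y,k}\le e^{\epsilon_r}L_{y',k}$, which proves privacy when $\epsilon_r=\epsilon$.

Otherwise we have $h=1+\log(\epsilon/\delta)$, $\epsilon_r\le1$ and $\epsilon_r^2\le m\epsilon^2/(49h)$. The variable $L_y-e^\epsilon L_{y'}$ is an average of $m$ independent terms. Each has mean at most $-\epsilon$ and range at most $9\epsilon_r$. Use $x_+\le e^{\lambda x}/\lambda$ with $\lambda=2h/\epsilon$. Hoeffding's lemma gives
$$\mathbb E_Q(L_y-e^\epsilon L_{y'})_+\le\frac1\lambda\exp\Big(-\lambda\epsilon+\frac{81\lambda^2\epsilon_r^2}{8m}\Big)\le\epsilon e^{-h}\le\delta.$$
This is the required inequality.

**Regret.** The total $\sum_ux_{u,k}$ is a sum of $Mn_r$ independent variables in $[0,1]$, with mean $Mn_r\mu_k/|I_r|$. By Bernstein's inequality, it deviates from this mean by at most $\sqrt{6\ell Mn_r/|I_r|}+2\ell$, except with probability $2e^{-3\ell}$.

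On the event of Lemma 1(a) there is no wrap-around, because $MT+4\sqrt{\vartheta\ell}<e^{3\ell}/2$. Hence $|\hat\mu_k-\mu_k|\le C(r)$ for all active arms and all epochs, except with probability $2KTe^{-2\ell}$. The exceptional event contributes $O(1)$ regret.

Outside that event, the best arm survives and every arm of $I_{r+1}$ has gap at most $4C(r)$. Epoch $r+1$ lasts at most $4n_r$ slots. Since $|I_r|/\epsilon_r\le K+7\Gamma/\epsilon$, its regret is at most
$$16Mn_rC(r)=O\Big(\sqrt{KMn_r\ell}+\ell\sqrt\vartheta\,(K+\Gamma/\epsilon)\Big).$$

The first epoch costs at most $4Md_G$. There are at most $\log_2T$ completed epochs, with geometrically growing $n_r\le T$. Summing proves the regret bound. Each epoch uses $2(|V|-1)$ links. In the one-epoch version, the named arm has gap at most $2C(1)$, with $n_1=T$. ∎

### C. Proof of Theorem 2

We use tables with independent Bernoulli entries. Fix a cell $X$, and let $P_\mu$ be the law of $\Pi_X$ under the local means $\mu=(\mu_{i,k})$. This law is a polynomial in $\mu$. We write $\|\cdot\|_1$ for the total variation norm of a signed measure.

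**Lemma 2.** *For a private protocol, every agent $i\in X$ and every $\mu$,*
$$\sum_{k=1}^K\Big\|\frac{\partial P_\mu}{\partial\mu_{i,k}}\Big\|_1=O\Big(\frac{\epsilon TK}{\Gamma}\Big).$$

*Proof.* Fix a slot $t$. Let $q_y$ be the density of $\Pi_X$ when row $t$ of agent $i$ equals $y\in\{0,1\}^K$ and all other rows are random. All densities are taken with respect to one dominating measure.

The arm $a_i(t)$ is chosen before row $t$ is read. On the event $a_i(t)=k$, the execution depends on $y$ only through $y_k$. Therefore
$$q_y=\bar q+\tfrac12\sum_ks_kd_k,\qquad s_k=2y_k-1,$$
where $\bar q$ is the average of the $q_y$. The derivative in the lemma is the sum over $t$ of the corresponding $d_k$. It suffices to bound $\int\sum_k|d_k|$.

The coalition that defines $X$ sees $\Pi_X$. Privacy is preserved by averaging, and $e^\epsilon-1\le2\epsilon$. So for every sign vector $s$,
$$\int\Big(\tfrac12\sum_ks_kd_k-2\epsilon\bar q\Big)_+\le\delta.\tag{1}$$

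We now use a blocking argument as in [29]. Split the arms into $j=\lceil h/3\rceil$ blocks of size at most $2K/j$, and draw $s$ uniformly. By symmetry and the Paley–Zygmund inequality, the signed sum over a block is at least half the Euclidean norm of that block with probability at least $3/32>e^{-3}$.

The blocks are independent. Hence at every transcript, with probability at least $e^{-3j}$,
$$\sum_ks_kd_k\ge\tfrac12\sqrt{j/(2K)}\sum_k|d_k|.$$
Averaging (1) over $s$ yields
$$\int\sum_k|d_k|\le4\sqrt{2K/j}\,\big(2\epsilon+e^{3j}\delta\big).$$
Since $e^{3j}\delta\le e^4\epsilon$, the right side is $O(\epsilon\sqrt{K/h})=O(\epsilon K/\Gamma)$. ∎

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $p=1-\Phi(3)$, so that $3p\le\varphi(3)\le10p/3$. Let $\eta>0$ be a small universal constant, to be fixed at the end.

**Step 1: the prior.** Let $D_{XX'}=1$ if $U_X=U_{X'}$, and $D_{XX'}=0$ otherwise. The matrix
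$$A=(1-2\eta)A_0+\eta I+\eta D$$
is admissible and positive definite. For $b\sim\mathcal N(0,A^{-1})$, define
$$\nu=\mathbf 1^\top A^{-1}\mathbf 1,\qquad Z(b)=\nu^{-1/2}\sum_Xb_X,\qquad\zeta_X=(Ab)_X.$$
Write $b_{-X}$ for the coordinates other than $b_X$. We use four properties.

- Both $Z$ and $\zeta_X$ are standard normal, with covariance $\nu^{-1/2}$. The variable $\zeta_X$ is independent of $b_{-X}$, and $\zeta_X-b_X$ is a function of $b_{-X}$.
- For disjoint cells $X,X'$, the variables $b_X$ and $b_{X'}$ are independent given the other coordinates, because $A_{XX'}=0$.
- We have $2\le\vartheta\le\nu\le\vartheta/(1-2\eta)$. The middle inequality is Fact 2 with $F=\sum_Xb_X$ and $\rho_X=\zeta_X$. The last follows from Fact 1.
- For every agent $i$, the sum $\sum_{X:\,i\in U_X}b_X$ has variance at most $1/\eta$, because $A\succeq\eta D$.

Choose a special arm $k^*$ uniformly from $\{1,\dots,K-1\}$ and give it the vector $b^{k^*}=b$. Give every other arm $k<K$ an independent vector $b^k$, drawn from the same law conditioned on $Z(b^k)\le3$. Set
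$$\sigma=\eta\min\Big\{\frac{\Gamma}{\epsilon T},\frac{g}{\sqrt\ell}\Big\},$$
$$\mu_{i,k}=\frac12+\operatorname{clip}\Big(\frac\sigma g\sum_{X:\,i\in U_X}b^k_X\Big)\quad(k<K),\qquad\mu_{i,K}=\frac12+\frac{3\sigma\sqrt\nu}{M}.$$
Here clip is the projection onto $[-\frac14,\frac14]$. The mean of arm $K$ lies in $[0,1]$ because $\vartheta\le M/g$.

Some mean is clipped with probability at most $4MKe^{-\ell/(32\eta)}\le\eta$. When no mean is clipped, arm $k<K$ has global mean $\frac12+\sigma\sqrt\nu\,Z(b^k)/M$.

Suppose, for a contradiction, that on every instance
$$\mathbb E[\mu^*-\mu_{\hat k}]\le\eta^2\sigma\sqrt\nu/M.\tag{2}$$

**Step 2: the protocol detects the tail.** Write $Z=Z(b)$, $\mathcal E=\{Z>3\}$ and $Y=\mathbb 1\{\hat k=k^*\}$.

Suppose that nothing is clipped, $|Z-3|>\eta$ and $Y\ne\mathbb 1_{\mathcal E}$. Then $\hat k$ is worse than arm $k^*$ or arm $K$ by at least $\eta\sigma\sqrt\nu/M$. By (2) and Markov's inequality,
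$$\Pr\{Y\ne\mathbb 1_{\mathcal E}\}\le3\eta.\tag{3}$$
We have $\mathbb E(Z-3\cdot\mathbb 1_{\mathcal E})^2=1-6\varphi(3)+9p\le1-9p$. Therefore
$$\mathbb E(Z-3Y)^2\le1-9p+O(\sqrt\eta).\tag{4}$$

**Step 3: residuals of disjoint cells are orthogonal.** Let $\Xi$ consist of $k^*$, the decoy vectors and the identity of the node that names $\hat k$. It is independent of $b$.

For the analysis only, extend the protocol. After it ends, reveal $\Xi$ to all nodes and flood $Y$ over every link. Given $\Xi$, the boundary transcript of $X$ is now $(\Pi_X,Y)$. Define
$$m_X=\mathbb E[\zeta_X\mid\Xi,b_{-X},\Pi_X,Y],$$
$$\rho_X=\zeta_X-m_X=b_X-\mathbb E[b_X\mid\Xi,b_{-X},\Pi_X,Y].$$
Let $\mathcal F_X$ be generated by $\Xi,b_{-X},\Pi_X,Y$ and all tables and randomness outside $X$.

The coordinate $b_X$ affects only tables inside $X$. Conditionally on $(\Xi,b_{-X})$, we may regard it as part of the initial state of $X$. Fact 3 then gives $\mathbb E[\rho_X\mid\mathcal F_X]=0$.

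Now let $X'$ be disjoint from $X$. Condition on $\Xi$ and on all coordinates except $b_X$ and $b_{X'}$. These two coordinates are then independent. Attach $b_{X'}$ to the initial state of $X'$, and $b_X$ to that of $V\setminus X'$. The two states are independent. By Fact 3, the conditional expectation defining $\rho_{X'}$ does not depend on $b_X$.

Moreover, $\Pi_{X'}$ is $\mathcal F_X$-measurable, since every node of $X'$ lies outside $X$. Thus $\rho_{X'}$ is $\mathcal F_X$-measurable, and $\mathbb E\rho_X\rho_{X'}=0$.

Take $F=\sqrt\nu\,(Z-3Y)$. The difference $F-b_X$ is $\mathcal F_X$-measurable, so $\mathbb EF\rho_X=\mathbb E\rho_X^2$. Fact 2 gives
$$\mathbb E(Z-3Y)^2\ge(1-2\eta)\min_X\mathbb E\rho_X^2.\tag{5}$$

**Step 4: little is revealed outside the tail.** Fix $X$ and drop it from $\zeta_X$ and $m_X$. The subscript $0$ denotes conditioning on $\mathcal E^c$.

Given $H=(\Xi,b_{-X})$, the event $\mathcal E^c$ has the form $\{\zeta\le u\}$ with $u=u(H)$. On it, $\zeta$ has density $f(x)=\varphi(x)/\Phi(u)$ and distribution function $\Psi(x)=\Phi(x)/\Phi(u)$, for $x\le u$. Since $\Phi(x)(1-\Phi(x))\le\frac12e^{-x^2/2}$,
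$$2\Psi(1-\Psi)\le\frac{2\Phi(1-\Phi)}{\Phi(u)}\le3f.$$

Let $\zeta'$ be a fresh draw from $f$, given $H$. Write $P_x$ for the law of $\Pi_X$ given $H$ and $\zeta=x$. A point $x$ lies between $\zeta$ and $\zeta'$ with probability $2\Psi(x)(1-\Psi(x))$. Integrating the derivative of $P_x$ therefore gives
$$\mathbb E_0\|P_\zeta-P_{\zeta'}\|_1\le3\,\mathbb E_0\|\partial_\zeta P_\zeta\|_1\le\frac{3\sigma}{g}\sum_{i\in U_X}\mathbb E_0\Big\|\frac{\partial P_\mu}{\partial\mu_{i,k^*}}\Big\|_1.$$

Conditionally on $\mathcal E^c$, the vectors $b^1,\dots,b^{K-1}$ are i.i.d. and independent of $k^*$. Hence $\mu$ is independent of $k^*$. By Lemma 2, the right side is $O(\sigma\epsilon T/\Gamma)=O(\eta)$.

By (3), $\Pr_0\{Y=1\}=O(\eta)$. It follows that, given $\mathcal E^c$, the laws of
$$(H,\zeta,\Pi_X,Y)\qquad\text{and}\qquad(H,\zeta',\Pi_X,Y)$$
are $O(\eta)$ apart in total variation. This step does not require $Y$ to be private.

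**Step 5: every residual is large.** The variable $m$ is a function of $(H,\Pi_X,Y)$. Under $\Pr_0$, the fourth moments of $\zeta$, $\zeta'$ and $m$ are at most $3/(1-p)$; for $m$ this is Jensen's inequality. Step 4 and Cauchy–Schwarz give
$$\mathbb E_0(\zeta-m)^2\ge\mathbb E_0(\zeta'-m)^2-O(\sqrt\eta)\ge\mathbb E_0\operatorname{Var}_0(\zeta\mid H)-O(\sqrt\eta).$$
The mean of $f$ is $-\varphi(u)/\Phi(u)$. Multiplying by $1-p$, we obtain
$$\mathbb E\rho_X^2\ge1-\mathbb E[\zeta^2\mathbb 1_{\mathcal E}]-\mathbb E\frac{\varphi(u)^2}{\Phi(u)}-O(\sqrt\eta).$$

We bound the two subtracted terms. First, $\mathbb E[\zeta^2\mid Z]=1+(Z^2-1)/\nu$, so
$$\mathbb E[\zeta^2\mathbb 1_{\mathcal E}]=p+\frac{3\varphi(3)}{\nu}\le6p.$$
This uses $\nu\ge2$, and it is the only place where separation is needed.

Second, for fixed $u$, the number $\varphi(u)$ is the covariance of $\zeta$ and $\mathbb 1\{\zeta>u\}$. Hence $\varphi(u)^2\le\Phi(u)(1-\Phi(u))$. The second term is thus at most $\mathbb E[1-\Phi(u)]=p$. We conclude that, for every cell,
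$$\mathbb E\rho_X^2\ge1-7p-O(\sqrt\eta).\tag{6}$$

**Step 6: conclusion.** Inequalities (4), (5) and (6) give $2p\le O(\sqrt\eta)$. This is false for a small enough universal $\eta$. So (2) fails on some instance, and on that instance
$$J(T)\ge\eta^2T\sigma\sqrt\nu\ge\eta^3\sqrt\vartheta\,\min\Big\{\frac\Gamma\epsilon,\frac{gT}{\sqrt\ell}\Big\}.$$
For the regret, let a uniformly random agent name the arm that it pulled in a uniformly random slot. ∎

### D. Proof of Theorem 3

**Step 1: the selection rule.** Each agent rounds its rewards randomly to $\{0,1\}$, preserving their means. Let $s_k$ be the total rounded reward of arm $k$ over all agents. Choose a rational $c$ between $\frac12\min\{1,K\epsilon/3\}$ and $\min\{1,K\epsilon/3\}$. Output $k$ with probability proportional to $(1+c)^{s_k}$.

These probabilities take finitely many rational values, so they have a common denominator $N$. Each agent draws a uniform element of $\mathbb Z_N$. The output can be written as a deterministic function of $(s_k)$ and the sum of these elements. It is therefore a polynomial, over a finite field, in the agents' inputs.

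**Step 2: secure evaluation.** We use Maurer's protocol [25], with routing adapted to $G$. A value is represented as a sum of shares, one for each cell. Every node of a cell holds that cell's share.

To share a value, a node draws uniform shares with the required sum and delivers each to its cell. If the node belongs to that cell, it uses only links inside the cell. Additions are local. For a multiplication, each pair of shares is multiplied at a node common to the two cells. That node shares the product, and the results are added. Only the shares of the final output are opened.

Fix a cell $X$. When a node inside $X$ shares a value, $V\setminus X$ sees at most the shares of the other cells. These are uniform and independent of the past. A node outside $X$ shares only its own input or a product of shares of other cells. The opened share of $X$ is determined by the output and the other shares. Hence the view of $V\setminus X$ can be simulated from its own initial state and $\hat k$.

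**Step 3: privacy.** Fix an agent $i\in X$ and a slot $t$. Condition on all inputs to the computation except $i$'s element of $\mathbb Z_N$ and its pull in slot $t$. Let $(\pi_k)$ be the output law when this pull is omitted.

If arm $a$ is pulled, then for either rounded reward the probability of output $k$ lies between $\pi_k(1-c\pi_a)$ and $\pi_k(1+c\,\mathbb 1\{a=k\})$. Averaging over the uniform arm $a$, it lies between $\pi_k(1-c/K)$ and $\pi_k(1+c/K)$, whatever the row is. Since $c/K\le\epsilon/3$, the ratio of these two bounds is at most $e^\epsilon$.

**Step 4: accuracy.** The standard bound for the exponential mechanism gives
$$\mathbb E\big[\max_ks_k-s_{\hat k}\big]\le\frac{\log K}{\log(1+c)}\le\frac{2\log K}{c}.$$
Bernstein's inequality gives
$$\mathbb E\max_k|Ks_k-MT\mu_k|=O\big(\sqrt{KMT\log K}+K\log K\big).$$
Together these yield $J(T)=O(\sqrt{KMT\log K}+K\log K+\log K/\epsilon)$.

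If $K\log K\le MT$, the middle term is at most the first. Otherwise the theorem follows from the trivial bound $J(T)\le MT$. ∎
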